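# Sorting by switching: how many strokes steer $N$ thermostatic scallops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagagiolo, Maggistro and Zoppello showed that a scallop can swim in both directions if a thermostat, fed by its angular velocity, switches between a viscous and an ideal dynamics. We determine how far this extends to $N$ non-interacting scallops that all receive the same angular velocity. Suppose that the two dynamics are distinct and that the scallops differ only in their thermostats. Then they can be moved independently exactly when their pairs of thresholds are distinct. For large $N$, and $R$ at least of order $\log^{3/2}N$, the best choice of thresholds needs of the order of $RN/\log^{3/2}N$ openings and closings to realize the hardest displacement in $[-R,R]^N$. Random thresholds attain this order with high probability, whereas symmetric thermostats need order $RN$. The lower bound persists when the scallops also differ in initial angle and, within fixed bounds, in their physical parameters.

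## 1 Introduction

Small artificial swimmers are usually driven by an external field, so that all the members of a group receive the same command. It is natural to ask whether they can still be sent to different places, and at what cost. The question is most severe for a scallop, which has a single hinge and by the *scallop theorem* [14] cannot advance at all in a Stokes fluid.

Bagagiolo, Maggistro and Zoppello [2], motivated by the magnetic scallop of [15], let the fluid act as an ideal one during the opening and as a viscous one during the closing. When the change is delayed by a thermostat with thresholds $\pm\varepsilon$ on the angular velocity, one scallop becomes controllable on a line. Maggistro and Zoppello [10] then solved the minimum time problem for one scallop and one switching. Controllability of other driftless systems with hysteresis is studied in [3], and a pair of interacting scallops in [19].

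Different hysteresis loops have been used before to address several devices with one signal. This was done for microrobots by Donald, Levey and Paprotny [6], and in simulations of two three-bead swimmers by Lequy and Menzel [8]. For the general idea of exploiting differences between robots, see [5]. We know of no earlier estimate of the cost of steering $N$ switching scallops.

In this paper the model of [2] is taken as given, with one change: the two thresholds of a thermostat need not be opposite. We consider $N$ non-interacting scallops with a common prescribed angular velocity, and count openings and closings. Let $\mathcal K(R)$ be the number needed for the hardest displacement in $[-R,R]^N$. For identical scallops whose two dynamics differ, we prove that

$$
\min_{\text{thresholds}}\mathcal K(R)\;\asymp\;\frac{R}{\Gamma}\,\frac{N}{\log^{3/2}N}
\qquad\text{for large } N \text{ and } R\ge\Gamma\log^{3/2}N. \tag{1}
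$$

Here $\Gamma$ is a length attached to the scallop, and the implied constants are absolute. Giving the scallops different bodies, with parameters in a fixed range, cannot improve this order. With the symmetric thermostats of [2] the order is $RN$. With one common thermostat and one common initial angle, the cost is at least exponential in $N$. We also give a version of (1) for the minimum time when the angular acceleration is bounded.

The idea is to regard the pairs of thresholds as $N$ points of the plane. Up to constants and an additive term $O(N)$, the cost of a displacement is the norm dual to the discrepancy of weights on these points with respect to rectangles. This leads to Tusnády's problem, for which Nikolov [13] proved the upper bound $\log^{3/2}N$ and Wei [17] recently proved the matching lower bound. Wei's result has been extended to higher dimensions [7, 18] and to sets from which a small fraction of the points is deleted [7].

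These theorems concern weights $\pm1$. We need a version of the first for infinitely many weights at once, and a version of the second for arbitrary real weights. We prove both by adapting the methods of [13] and [17]. The relation between convex hulls of set systems and weighted discrepancy also appears in learning theory [1].

Section 2 presents the model and a quantitative scallop theorem for groups. Section 3 contains the controllability result, the lower bound, and the thresholds that attain it. Section 4 compares these with the switching rules of [2].

## 2 The scallop swimmers

### 2.1 Viscous and ideal fluid

A scallop consists of two elliptic valves, of semi-axes $a\ge b$ and mass $m$, each making an angle $\theta\in(0,\pi/2)$ with the line of motion. According to [2], the position of the hinge satisfies $\dot x=V_1(\theta)\dot\theta$ in the viscous regime and $\dot x=V_2(\theta)\dot\theta$ in the ideal one. The two fields can be written as

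$$
V_i(\theta)=\frac{a\sin\theta}{\sin^2\theta+\kappa_i\cos^2\theta},\qquad
\kappa_1=\frac{\xi}{\eta},\qquad \kappa_2=\frac{m+\rho\pi b^2}{m+\rho\pi a^2}, \tag{2}
$$

where $\xi\le\eta$ are the drag coefficients and $\rho$ is the density of the fluid. Put

$$
g=V_2-V_1,\qquad \Gamma=\int_0^{\pi/2}|g(\theta)|\,d\theta .
$$

If $\kappa_1\ne\kappa_2$, then $g$ has the sign of $\kappa_1-\kappa_2$ throughout $(0,\pi/2)$.

### 2.2 One control and $N$ thermostats

Consider $N$ scallops moving on parallel lines without interacting. Scallop $j$ has thresholds $-\alpha_j<0<\beta_j$ and a state $\chi_j$, equal to $0$ in the viscous regime and $1$ in the ideal one. The state becomes $1$ when the control $u$ reaches $\beta_j$, becomes $0$ when $u$ reaches $-\alpha_j$, and is otherwise constant. This is the delayed relay of [16]. The system is

$$
\dot x_j=\big(V_{1,j}(\theta_j)+\chi_j\,g_j(\theta_j)\big)u,\qquad \dot\theta_j=u,\qquad \chi_j(0)=0 .
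$$

A *manoeuvre* is a continuous $u:[0,T]\to\mathbb R$ with $u(0)=u(T)=0$ and $\int_0^Tu=0$ that keeps all the angles in $(0,\pi/2)$. The term in $V_{1,j}$ integrates to zero, so the displacement $d\in\mathbb R^N$ is

$$
d_j=\int_0^T\chi_j\,g_j(\theta_j)\,u\,dt .
$$

A *half-stroke* is a connected component of $\{u\neq0\}$, that is, an opening or a closing. Its *peak* is the maximum of $|u|$ on it. It is *active* if its peak is at least $\min_j\min(\alpha_j,\beta_j)$. Only active half-strokes can change a state, and by uniform continuity there are finitely many of them.

Let $K(d)\le\infty$ be the least number of half-strokes of a manoeuvre with displacement $d$, and set

$$
\mathcal K(R)=\sup_{\|d\|_\infty\le R}K(d).
$$

We call the scallops *identical* if they have the same $a,\kappa_1,\kappa_2$, with $\kappa_1\ne\kappa_2$, and the same initial angle $\theta_0$. Their thresholds may differ.

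Let $P$ be the family of points $(\alpha_j,\beta_j)$. A *rectangle* is an index set $E=\{j:\alpha_j\in I,\ \beta_j\in I'\}$, where $I,I'$ are intervals. For $\lambda\in\mathbb R^N$ put

$$
\|\lambda\|_P=\max_E\Big|\sum_{j\in E}\lambda_j\Big| .
$$

If the points are distinct, every singleton is a rectangle, so $\|\lambda\|_P\ge\|\lambda\|_\infty$. In that case linear programming duality gives

$$
\|d\|_P^*:=\max_{\|\lambda\|_P\le1}\lambda\cdot d=\min\Big\{\sum_E|c_E| \;:\; d=\sum_Ec_E\mathbf 1_E\Big\},
$$

$$
\sigma(P):=\max_{\|d\|_\infty\le1}\|d\|_P^*=\max_{\lambda\ne0}\frac{\|\lambda\|_1}{\|\lambda\|_P}.
$$

**Theorem 1 (Scallop theorem for groups).** *Let $u$ be a manoeuvre with $K$ active half-strokes, and let $\vartheta(t)=\int_0^tu$. Let $\varphi$ be continuous and integrable on an interval containing the range of $\vartheta$. Then for every $\lambda\in\mathbb R^N$*

$$
\Big|\sum_j\lambda_j\int_0^T\chi_j\,\varphi(\vartheta)\,u\,dt\Big|\le 2K\,\|\varphi\|_{L^1}\,\|\lambda\|_P .
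$$

*Proof.* By treating $\varphi^+$ and $\varphi^-$ separately, we may assume $\varphi\ge0$. The function $y(t)=\int_0^{\vartheta(t)}\varphi$ is monotone on each half-stroke. It takes values in an interval $[-y_-,y_+]\ni0$ of length $\|\varphi\|_{L^1}$. Since $\chi_j(0)=0$ and $y(T)=0$,

$$
\int_0^T\chi_j\,dy=\sum_{t:\ \chi_j\text{ jumps to }0}y(t)\;-\sum_{t:\ \chi_j\text{ jumps to }1}y(t). \tag{3}
$$

We use the classical staircase description of a family of relays [11]. Between active half-strokes there is a partition of $(0,\infty)$ into finitely many intervals, and a function $f$ constant on each of them, such that

$$
\chi_j=0\iff\alpha_j\le f(\beta_j).
$$

Initially $f=\infty$ and there is one interval. A closing of peak $h$ replaces $f$ by $\max(f,h)$ and keeps the partition. An opening of peak $h$ sets $f=0$ on $(0,h]$. If $r$ intervals met $(0,h]$ before this opening, they are replaced by at most two. The number of intervals never falls below one, so the sum of the numbers $r$ is at most twice the number of active openings.

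The scallops that jump to $1$ during such an opening are those with $\beta_j\le h$ and $\alpha_j\le f(\beta_j)$. They form $r$ disjoint rectangles. Scallop $j$ jumps when $u$ first reaches $\beta_j$, so the value of $y$ at its jump is $\psi(\beta_j)$ for a monotone function $\psi$. We have

$$
\psi=\int_0^{y_+}\mathbf 1_{\{\psi>s\}}\,ds-\int_0^{y_-}\mathbf 1_{\{\psi<-s\}}\,ds,
$$

and these level sets are intervals. Therefore each of the $r$ rectangles $E$ satisfies

$$
\Big|\sum_{j\in E}\lambda_j\psi(\beta_j)\Big|\le\|\varphi\|_{L^1}\|\lambda\|_P .
$$

For the jumps to $0$, write $\chi_j=1\iff\beta_j\le\tilde f(\alpha_j)$, starting from $\tilde f=0$, and exchange openings and closings. In total at most $2K$ rectangles occur, and (3) gives the claim. ∎

## 3 Controllability

### 3.1 Global controllability and its cost

For identical scallops, Theorem 1 is sharp up to a constant factor and an additive term.

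**Theorem 2.** *For $N$ identical scallops with distinct pairs $(\alpha_j,\beta_j)$, every $d\in\mathbb R^N$ is the displacement of a manoeuvre, and*

$$
\frac{\|d\|_P^*}{2\Gamma}\le K(d)\le\frac{80\,\|d\|_P^*}{\Gamma}+5N+2 .
$$

*In particular, the same bounds hold for $\mathcal K(R)$ with $R\,\sigma(P)$ in place of $\|d\|_P^*$.*

*Proof.* The lower bound is Theorem 1 with $\varphi(\vartheta)=g(\theta_0+\vartheta)$.

For the upper bound we may assume $g>0$, since changing the sign of $g$ only changes the sign of $d$. We use the coordinate $y=\int_0^\theta g\in(0,\Gamma)$, so that $d_j=\int\chi_j\,dy$. Let all the $\alpha_j,\beta_j$ lie in $[\varepsilon,\bar\varepsilon]$, with $\varepsilon>0$.

**Moves.** The *move* from $y'$ to $y''\ne y'$ with peak $h$ is the half-stroke along which

$$
|u|=2h\sqrt{s(1-s)},\qquad s=\frac{y-y'}{y''-y'} .
$$

Since $\dot s=g|u|/|y''-y'|$, it satisfies

$$
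\text{duration}\le\frac{\pi|y''-y'|}{2h\min g},\qquad |\dot u|\le\frac{2h^2\max g}{|y''-y'|}, \tag{4}
$$

where the extrema are taken over the angles traversed. A *slow move* has peak $\frac\varepsilon2\sqrt{|y''-y'|/\Gamma}$, and changes no state. Moves of length zero are omitted.

**Cycles.** A *corner* is a nonempty set $Q=\{j:\alpha_j>\alpha,\ \beta_j\le\beta\}$. There are at most $N^2$ corners, and for each of them we fix $\alpha,\beta\in[\varepsilon/2,\bar\varepsilon]$. Let $|c|\le\Gamma/4$ and $0<\delta\le\Gamma/24$. Starting from $y=\Gamma/2$ and $\chi=0$, perform the following cycle:

1. open by $\delta$ with peak $\beta$;
2. close by $\delta$ with peak $\alpha$, after which $\chi=\mathbf 1_Q$;
3. move slowly by $c$;
4. close by $\delta$ with peak $\bar\varepsilon$, after which $\chi=0$;
5. return slowly to $\Gamma/2$.

Throughout the cycle $y\in[\Gamma/5,4\Gamma/5]$. In steps 1, 2 and 4 the vector $\chi$, as a function of $s$, depends neither on $c$ nor on $\delta$. It is always zero or the indicator of a corner. Hence the displacement of the cycle is

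$$
c\,\mathbf 1_Q+\delta e_Q,\qquad e_Q=\sum_{Q'}\gamma_{QQ'}\mathbf 1_{Q'},\qquad\sum_{Q'}|\gamma_{QQ'}|\le3, \tag{5}
$$

with $\gamma_{QQ'}$ independent of $c$ and $\delta$.

**The manoeuvre.** The indicator of a rectangle is a signed sum of at most four indicators of corners. Thus these indicators span $\mathbb R^N$, and

$$
d=\sum_Qc_Q\mathbf 1_Q\quad\text{with}\quad\sum_Q|c_Q|\le4\|d\|_P^* . \tag{6}
$$

A representation minimizing $\sum|c_Q|$ can be chosen with linearly independent indicators. After adding zero coefficients, we may assume that (6) runs over a basis of $N$ corners.

For these corners put $n_Q=\lfloor4|c_Q|/\Gamma\rfloor+1$, and expand $\sum n_Qe_Q=\sum\mu_Q\mathbf 1_Q$ in the same basis. Perform the cycle of $Q$ exactly $n_Q$ times, with

$$
c=\frac{c_Q-\delta\mu_Q}{n_Q}.
$$

This is admissible for small $\delta$, because $|c_Q|/n_Q<\Gamma/4$. By (5), the total displacement is exactly $d$. Two slow moves lead from $\theta_0$ to $y=\Gamma/2$ and back, and contribute nothing since $\chi=0$. We have used at most $5\sum n_Q+2$ half-strokes, and (6) gives the bound. ∎

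*Remark 1.* Distinctness is necessary, since identical scallops with the same thresholds have the same displacement. The manoeuvre above ends with $\chi=0$, so it can be repeated periodically. A common final angle $\theta_f$ can also be prescribed, as in [2], by appending a slow move. This adds the known amount $\int_{\theta_0}^{\theta_f}V_1$ to every position.

The same norm governs the minimum time. Let $T_A(d)$ be the infimum of the durations of the manoeuvres that have displacement $d$ and Lipschitz constant at most $A$.

**Theorem 3.** *Consider $N$ identical scallops with distinct pairs in $[\varepsilon,\bar\varepsilon]^2$, where $\varepsilon>0$, and let $A\ge48\,\bar\varepsilon^{\,2}\max|g|/\Gamma$. Then*

$$
\frac{\varepsilon}{A\Gamma}\|d\|_P^*\le T_A(d)\le C\Big(\frac{\|d\|_P^*}{\Gamma}+N^2\Big),
$$

*where $C$ depends only on $g$, $\theta_0$ and $\varepsilon$.*

*Proof.* An active half-stroke lasts at least $2\varepsilon/A$, so Theorem 1 gives the lower bound.

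For the upper bound, use the cycles above with $\delta=\Gamma/24$. By (4), all the moves respect the acceleration bound and have bounded duration. The errors $\delta e_Q$ are no longer small, and we absorb them as follows. Take $c_Q$ from (6). On nonnegative integer vectors $n$ indexed by all the corners, define

$$
\Psi(n)_Q=\Big\lceil\frac4\Gamma\Big(|c_Q|+\delta\sum_{Q'}n_{Q'}|\gamma_{Q'Q}|\Big)\Big\rceil .
$$

This map is monotone, and

$$
\|\Psi(n)\|_1\le16\|d\|_P^*/\Gamma+\tfrac12\|n\|_1+N^2 .
$$

Its iterates from $0$ therefore increase to a fixed point $n$ with $\|n\|_1\le32\|d\|_P^*/\Gamma+2N^2$.

The numbers $c'_Q=c_Q-\delta\sum_{Q'}n_{Q'}\gamma_{Q'Q}$ satisfy $|c'_Q|\le n_Q\Gamma/4$. For each $Q$ with $n_Q>0$, perform its cycle $n_Q$ times with $c=c'_Q/n_Q$. By (5), the total displacement is $d$. ∎

### 3.2 A lower bound for every design

We now allow the bodies and the initial angles to differ. The group can always be split into two teams that are hard to pull apart.

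**Theorem 4.** *Consider $N\ge2$ scallops with $a_j\le\bar a$ and $\kappa_{1,j},\kappa_{2,j}\in[\kappa_0,1]$, where $\kappa_0>0$, and with arbitrary thresholds and initial angles. There are signs $\omega_j=\pm1$ such that every manoeuvre with $K$ active half-strokes satisfies*

$$
\Big|\sum_j\omega_jd_j\Big|\le C\,\bar a\,K\log^{3/2}N,
$$

*where $C$ depends only on $\kappa_0$. Consequently, for every $R>0$,*

$$
\mathcal K(R)\ge\frac{RN}{C\,\bar a\,\log^{3/2}N}.
$$

We use the following theorem of Banaszczyk [4], in the form stated in [13, Lemma 9]. *Let $v_1,\dots,v_N$ be vectors of norm at most $1$ in a Euclidean space, and let $\mathcal C$ be a symmetric convex body of standard Gaussian measure at least $1-1/(2N)$. Then there are signs $\omega_j$ with $\sum_{j\le p}\omega_jv_j\in5\mathcal C$ for every $p\le N$.*

*Proof.* List the functions $1,\cos\vartheta,\sin\vartheta,\cos2\vartheta,\dots$ as $\varphi_1,\varphi_2,\dots$. By (2), each $g_j$ is smooth and $2\pi$-periodic, and its derivatives of order at most three are bounded by $C(\kappa_0)\bar a$. Hence

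$$
g_j(\theta_j(0)+\vartheta)=\sum_{r\ge1}\psi_{rj}\varphi_r(\vartheta),\qquad|\psi_{rj}|\le Mr^{-3},\qquad M=C(\kappa_0)\bar a .
$$

Since $|\vartheta|<\pi/2$, Theorem 1 gives, for any signs,

$$
\Big|\sum_j\omega_jd_j\Big|\le2\pi K\sum_{r\ge1}\big\|(\omega_j\psi_{rj})_j\big\|_P . \tag{7}
$$

We apply Nikolov's argument [13] to all $r$ at once. Order the indices so that $\beta_j$ is nondecreasing, and let $\operatorname{rk}(j)$ be the rank of $\alpha_j$, with ties broken arbitrarily. Let $n=\lceil\log_2N\rceil+1$, and let $\mathcal D$ be the family of dyadic intervals of $\{1,\dots,2^{n-1}\}$. Each point lies in $n$ of these intervals. Each initial segment is a disjoint union of at most $n$ of them.

In $\ell^2(\{1,2,\dots\}\times\mathcal D)$ define

$$
v_j(r,D)=\frac{r^2\psi_{rj}}{2M\sqrt n}\,\mathbf 1[\operatorname{rk}(j)\in D].
$$

Then $\|v_j\|^2\le\frac14\sum_r r^{-2}<1$. For $p'\le N$, let $f_{r,p'}$ be the sum of the unit vectors $(r,D)$ over the intervals $D$ that decompose $\{1,\dots,p'\}$. Its norm is at most $\sqrt n$.

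Put $t=\sqrt{2\log(8N^2)}$. In the span of the $v_j$ consider the symmetric convex set

$$
\big\{v:\ |\langle f_{r,p'},v\rangle|\le t\sqrt{rn}\ \text{ for all } r\ge1,\ p'\le N\big\}.
$$

Its complement has Gaussian measure at most $2N\sum_re^{-rt^2/2}<1/(2N)$. We apply Banaszczyk's theorem to its intersection with a large ball. This gives signs with

$$
\Big|\sum_{j\le p,\ \operatorname{rk}(j)\le p'}\omega_j\psi_{rj}\Big|\le10\,M\,t\,n\,r^{-3/2}\qquad\text{for all }r,p,p'.
$$

A sum over a rectangle is a signed sum of at most four such sums. Since $tn=O(\log^{3/2}N)$ and $\sum r^{-3/2}<\infty$, the first claim follows from (7). For the second, take $d=R\omega$. ∎

### 3.3 Thermostats that attain the bound

It is enough to choose one of the two thresholds at random.

**Theorem 5.** *There are absolute constants $C,N_0$ with the following property. Let $N\ge N_0$, let $\beta_1,\dots,\beta_N>0$ be distinct, and let the $\alpha_j$ be independent with a common atomless law on $(0,\infty)$. With probability at least $1-e^{-\sqrt N}$,*

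$$
\sigma(P)\le\frac{CN}{\log^{3/2}N},
$$

*and therefore identical scallops with these thermostats satisfy*

$$
\mathcal K(R)\le\frac{80\,C\,RN}{\Gamma\log^{3/2}N}+5N+2\qquad\text{for all }R>0.
$$

We may assume $\beta_1<\dots<\beta_N$. Applying to each $\alpha_j$ its distribution function cannot increase $\|\cdot\|_P$, because the preimage of an interval is an interval. So we may also assume that the $\alpha_j$ are uniform on $[0,1)$.

We use two published results.

* **Nikolov's theorem** [13, Theorem 1]. Any set of at most $N$ points of the plane admits signs whose sum over every rectangle has modulus at most $\Delta:=C_0\log^{3/2}N$, where $C_0$ is absolute.
* **The bounded differences inequality** [12]. If $X$ is a function of independent variables, and changing the $i$-th of them changes $X$ by at most $c_i$, then $\mathbb Ee^{\mu(X-\mathbb EX)}\le\exp(\mu^2\sum c_i^2/8)$ for all real $\mu$.

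The next lemma follows Wei's method [17]: one coordinate is revealed digit by digit, and each digit increases an oscillation potential. To handle very uneven weights, we freeze all the points outside a set $J$ and restart the potential $W$ times.

**Lemma 1.** *There is an absolute constant $c_1>0$ with the following property. Let $J$ be a set of $k$ indices, and let $q,n,W$ be positive integers with $q\,3^{nW}\le k/2$. There is an event $\Omega_J$, defined in terms of $J,q,n,W$ only, of probability at least $1-e^{-kW/288}$, such that*

$$
\mathbb P\Big(\Omega_J\ \text{ and }\ \|z\|_P<\frac{hn\sqrt q}{336}\Big)\le e^{-c_1knW/q}
$$

*for every $h>0$ and every fixed $z\in\mathbb R^N$ with $h\le|z_j|\le5h$ on $J$.*

*Proof.* A *strip of depth $\ell$* is an interval $[i3^{-\ell},(i+1)3^{-\ell})\subset[0,1)$. Let $\mathcal F_\ell$ be generated by the $\alpha_j$ with $j\notin J$ and by the first $\ell$ ternary digits of the $\alpha_j$ with $j\in J$. We reveal the digits in $W$ rounds of $n$ digits each. Consider the round that starts at depth $\ell_0\in\{0,n,\dots,(W-1)n\}$.

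**The potential.** For each strip $S_0$ of depth $\ell_0$, list in increasing order the $j\in J$ with $\alpha_j\in S_0$. Discard fewer than $q3^n$ indices at the end of the list, so that its length becomes a multiple of $q3^n$. The total number $k'$ of indices kept satisfies $k'\ge k-q3^{\ell_0+n}\ge k/2$.

For $0\le r\le n$, cut each list into consecutive *blocks of order $r$*, of length $q3^r$. A *cell of order $r$* is a pair $(S,B)$, where $B$ is a block of order $r$ from the list of some $S_0$, and $S\subset S_0$ is a strip of depth $\ell_0+r$. There are $k'/q$ cells of each order, and they are determined by $\mathcal F_{\ell_0}$.

Put

$$
D(p,v)=\sum_{j\le p}z_j\mathbf 1[\alpha_j<v].
$$

For a strip $S$ of depth $\ell\in[\ell_0,\ell_0+n]$, average $D(p,v)$ over $v\in S\cap3^{-\ell_0-n}\mathbb Z$, and let $f_S(p)$ be the conditional expectation of this average given $\mathcal F_\ell$. Define

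$$
\Phi_r=\sum_{(S,B)\text{ of order }r}\operatorname{osc}_Bf_S,\qquad\operatorname{osc}_Bf=\max_Bf-\min_Bf .
$$

Clearly $\Phi_0\ge0$. At depth $\ell_0+n$ we have $f_S(p)=D(p,\min S)$, and the increments of this function are sums of $z$ over rectangles. Therefore

$$
\Phi_n-\Phi_0\le\frac kq\|z\|_P . \tag{8}
$$

**One digit.** Let $\ell=\ell_0+r$ with $r<n$. For $j\in J$, let $\zeta_j$ equal $\frac13$, $0$ or $-\frac13$ according as digit $\ell+1$ of $\alpha_j$ is $0$, $1$ or $2$.

Let $S$ have depth $\ell$. If $\alpha_j\in S$ has digits $t_1,t_2,\dots$, the fraction of the points of $S\cap3^{-\ell_0-n}\mathbb Z$ that exceed $\alpha_j$ is

$$
1-3^{\ell-\ell_0-n}-\sum_{i=\ell+1}^{\ell_0+n}t_i3^{\ell-i}.
$$

If $\alpha_j\notin S$ or $j\notin J$, the fraction is $\mathcal F_\ell$-measurable. Hence the mean of $f_{S'}$ over the three strips $S'\subset S$ of depth $\ell+1$ is

$$
F=f_S+Z,\qquad Z(p)=\sum_{j\in J,\ \alpha_j\in S,\ j\le p}z_j\zeta_j .
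$$

Let $B$ be a block of order $r+1$ from the list of $S_0\supset S$, made of the blocks $B_1<B_2<B_3$ of order $r$. Let $p_i$ and $p_i'$ be the first maximum point and the first minimum point of $f_S$ on $B_i$. Then

$$
3\max_BF\ge\sum_iF(p_i)+|F(p_3)-F(p_1)|,\qquad3\min_BF\le\sum_iF(p_i').
$$

Since the oscillation is convex, it follows that

$$
\sum_{S'}\operatorname{osc}_Bf_{S'}\ge3\operatorname{osc}_BF\ge\sum_i\operatorname{osc}_{B_i}f_S+U(S,B), \tag{9}
$$

where

$$
U(S,B)=\sum_i\big(Z(p_i)-Z(p_i')\big)+|F(p_3)-F(p_1)| .
$$

Condition on $\mathcal F_\ell$. The first sum in $U$ has mean zero. Put

$$
\nu(S,B)=\#\{j\in B_2:\alpha_j\in S\},\qquad X=\sum_{j\in B_2,\ \alpha_j\in S}z_j\zeta_j .
$$

The difference $F(p_3)-F(p_1)$ is the sum of the symmetric variable $X$ and a variable independent of it. Its mean modulus is therefore at least $\mathbb E|X|$. We have $\mathbb EX^2\ge\frac2{27}h^2\nu$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$, so Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. Thus

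$$
\mathbb E[U(S,B)\mid\mathcal F_\ell]\ge\frac{h\sqrt\nu}{7}\ge\frac{h\min(\nu,q)}{7\sqrt q}. \tag{10}
$$

Given $\mathcal F_\ell$, the variable $U(S,B)$ depends only on the $\zeta_j$ with $j\in B$ and $\alpha_j\in S$. Each of them enters at most once in the first sum and at most once in the modulus. Changing one of them therefore changes $U(S,B)$ by at most $2\cdot5h\cdot\frac23<7h$. The same bound holds for the sum $U_\ell$ of $U(S,B)$ over all the pairs $(S,B)$ of this step, because each index is involved in at most one pair.

**Summing the gains.** By (9), $\Phi_{r+1}-\Phi_r\ge U_\ell$. Let $Y$ be the sum of $\min(\nu(S,B),q)$ over all pairs, steps and rounds. It does not depend on $z$. From (8) and (10),

$$
\frac{kW}q\|z\|_P\ge\frac{hY}{7\sqrt q}+\mathcal M,\qquad\mathcal M=\sum_{\ell<nW}\big(U_\ell-\mathbb E[U_\ell\mid\mathcal F_\ell]\big).
$$

The bounded differences inequality, applied conditionally at each depth, gives

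$$
\mathbb P(\mathcal M\le-t)\le\exp\Big(-\frac{2t^2}{49h^2knW}\Big).
$$

Define $\Omega_J=\{Y\ge knW/24\}$. On this event, $\|z\|_P<hn\sqrt q/336$ forces $\mathcal M\le-hknW/(336\sqrt q)$. This proves the stated estimate with $c_1=2/(49\cdot336^2)$.

**The probability of $\Omega_J$.** Given $\mathcal F_{\ell_0}$, each $\nu(S,B)$ at step $r$ is binomial with parameters $q3^r$ and $3^{-r}$. Hence

$$
\mathbb E\min(\nu,q)=q-\tfrac12\mathbb E|\nu-q|\ge q-\tfrac12\sqrt q\ge q/2 .
$$

There are $k'/(3q)$ pairs at each step. So the contribution of the round to $Y$ has conditional mean at least $nk/12$. Changing the $n$ digits of one $\alpha_j$ in this round changes that contribution by at most $n$. The bounded differences inequality, applied conditionally in each round, gives

$$
\mathbb P(\Omega_J^c)\le\exp\Big(-\frac{2(knW/24)^2}{kWn^2}\Big)=e^{-kW/288}.\qquad∎
$$

*Proof of Theorem 5.* Write $L=\log N$. We must show that, with the stated probability, $\|\lambda\|_P\ge cL^{3/2}$ for all $\lambda$ with $\|\lambda\|_1=2N$. The letters $c,C$ denote positive absolute constants.

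**Rounding.** For every $\lambda$ and every $\tau>0$ there is $z\in\tau\mathbb Z^N$ with

$$
\|z-\lambda\|_\infty\le\tau,\qquad\|z-\lambda\|_P\le2\tau\Delta,\qquad\|z\|_1\le\|\lambda\|_1+2\tau\Delta. \tag{11}
$$

This is the rounding argument of Lovász, Spencer and Vesztergombi [9], which we recall. Suppose first that $\tau=1$ and that $\lambda\ge0$ has finite binary expansions. To remove the last digit, of value $2^{-r}$, take Nikolov's signs on the indices where this digit is $1$, and add $2^{-r}$ times these signs. Repeating this, we round each coordinate to a neighbouring integer, with total error at most $\Delta$ in $\|\cdot\|_P$. The set of all indices is a rectangle, so the $\ell^1$ norm grows by at most $\Delta$. The general case follows by passing to a limit, scaling, and treating $\lambda^+$ and $\lambda^-$ separately.

**Counting.** For every $\mu>0$, the number of $z\in\tau\mathbb Z^N$ with $\|z\|_1\le3N$ is at most

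$$
e^{3N\mu/\tau}\Big(\sum_{i\in\mathbb Z}e^{-\mu|i|}\Big)^N=e^{3N\mu/\tau}\coth(\mu/2)^N .
$$

We have $\log\coth(\mu/2)\le C\mu^{-9}$ for all $\mu>0$. The choice $\mu=\tau^{1/10}$ therefore bounds this number by $\exp(C_1N\tau^{-9/10})$, with $C_1$ absolute.

**The parameters.** Let $\delta\in(0,\frac12]$ be an absolute constant, to be fixed below. For each integer $i\ge0$ with $H=2^i\le L^{3/2}$, put

$$
k=\Big\lceil\frac{N}{16H^{6/5}}\Big\rceil,\qquad\tau=\delta H^{2/3},\qquad\Lambda=C_1N\tau^{-9/10},
$$

$$
W=1440(i+1),\qquad n=\Big\lfloor\frac L{3W}\Big\rfloor,\qquad q=\Big\lfloor\frac{c_1kL}{12\Lambda}\Big\rfloor .
$$

Let $N$ be large in terms of $\delta$. Since $W=O(\log L)$, we have $L/6\le nW\le L/3$. Since $H^{3/5}\le L^{9/10}$, the quantity $kL/\Lambda$ tends to infinity uniformly in $i$. Hence $q\ge1$ and

$$
c\,\delta^{9/10}H^{-3/5}L\le q\le CL .
$$

Finally, $k\ge NL^{-9/5}/16$ and $3^{nW}\le N^{0.37}$. Thus $q3^{nW}\le k/2$, and Lemma 1 applies.

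**The union bound.** There are at most $(eN/k)^k\le e^{4(i+1)k}$ sets $J$ of size $k$. Each $\Omega_J$ fails with probability at most $e^{-5(i+1)k}$. So they all hold, except with probability at most $e^{-k}$.

Let $\mathcal Z_i$ be the set of $z\in\tau\mathbb Z^N$ with $\|z\|_1\le3N$ that have at least $k$ coordinates of modulus in $[H/2,5H/2]$. It has at most $e^{\Lambda}$ elements. To each of them apply Lemma 1 with $h=H/2$, taking for $J$ the first $k$ such coordinates. We have $c_1knW/q\ge2\Lambda$. Hence, except with probability at most $e^{-k}+e^{-\Lambda}$, every $z\in\mathcal Z_i$ satisfies

$$
\|z\|_P\ge\frac{Hn\sqrt q}{672}\ge\frac{c\,\delta^{9/20}H^{7/10}L^{3/2}}{i+1}\ge c_2\,\delta^{9/20}H^{2/3}L^{3/2}. \tag{12}
$$

The constant $c_2$ does not depend on $\delta$. We now fix $\delta$ so that $2C_0\delta\le\frac12c_2\delta^{9/20}$.

There are $O(\log L)$ values of $i$, and $k,\Lambda\ge cNL^{-9/5}$. For large $N$, (12) therefore holds for all $i$ and all $z\in\mathcal Z_i$ with probability at least $1-e^{-\sqrt N}$. Assume that it does.

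**Conclusion.** Let $\|\lambda\|_1=2N$. If $\|\lambda\|_\infty>L^{3/2}$, we are done, because $\|\lambda\|_P\ge\|\lambda\|_\infty$.

Otherwise, for one of the values of $i$ above, at least $k$ coordinates of $\lambda$ have modulus in $[H,2H)$. Indeed, if this failed for every $i$, we would have

$$
\|\lambda\|_1\le N+\frac N8\sum_{i\ge0}2^{-i/5}<2N .
$$

Round $\lambda$ by (11), with the $\tau$ belonging to this $i$. Since $\tau\le H/2$, and $2\tau\Delta\le N$ for large $N$, the rounded vector $z$ lies in $\mathcal Z_i$. By (11) and (12),

$$
\|\lambda\|_P\ge\big(c_2\delta^{9/20}-2C_0\delta\big)H^{2/3}L^{3/2}\ge\tfrac12c_2\delta^{9/20}L^{3/2}.
$$

This bounds $\sigma(P)$. The bound on $\mathcal K(R)$ follows from Theorem 2. ∎

**Corollary 1.** *For $N\ge N_0$ identical scallops and $R\ge\Gamma\log^{3/2}N$, relation (1) holds with absolute constants. If moreover $0<\varepsilon<\bar\varepsilon$, $A$ is as in Theorem 3, and $R\ge\Gamma N\log^{3/2}N$, then*

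$$
\inf_{P\subset[\varepsilon,\bar\varepsilon]^2}\ \sup_{\|d\|_\infty\le R}T_A(d)\asymp\frac{RN}{\log^{3/2}N},
$$

*with constants independent of $N$ and $R$.*

*Proof.* By Remark 1 we need only consider distinct pairs. Nikolov's signs give $\sigma(P)\ge N/\Delta$ for every such $P$. Theorem 5 provides a family $P$, inside any given square $[\varepsilon,\bar\varepsilon]^2$, with $\sigma(P)\le CN/\log^{3/2}N$. Now apply Theorems 2 and 3. In the stated ranges of $R$ their additive terms are absorbed. ∎

## 4 Examples

**The switching rules of [2].** Consider identical scallops with symmetric thermostats, $\alpha_j=\beta_j=\varepsilon_j$, where $\varepsilon_1<\dots<\varepsilon_N$. The rectangles are then intervals of indices, so $\lambda_j=(-1)^j$ has $\|\lambda\|_P=1$. Hence $\sigma(P)=N$, which is the largest value possible for distinct pairs, and

$$
\frac{RN}{2\Gamma}\le\mathcal K(R)\le\frac{80RN}{\Gamma}+5N+2 .
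$$

Thresholds on a square grid do no better, as the chessboard signs show.

The other rule of [2] that allows motion in both directions is $\chi_j=\mathbf 1[|u|>M_j]$. If $M_1\le\dots\le M_N$, then $|\sum_j(-1)^j\chi_j|\le1$ at all times. So $K$ half-strokes give $|\sum_j(-1)^jd_j|\le K\Gamma$, and $\mathcal K(R)\ge RN/\Gamma$.

**One thermostat and different bodies.** Let the parameters be as in Theorem 4, with $\kappa_0<1$. Suppose that all the scallops have the same thresholds and the same initial angle, and hence the same state $\chi$. Expanding (2) in powers of $\cos^2\theta$ gives $d=\sum_{r\ge1}\mu_r\psi_r$, where

$$
\psi_{rj}=a_j\big((1-\kappa_{2,j})^r-(1-\kappa_{1,j})^r\big),\qquad\mu_r=\int_0^T\chi\sin\theta\cos^{2r}\theta\;u\,dt .
$$

For a manoeuvre with $K$ half-strokes, $|\mu_r|\le K/(2r+1)$. Choose $\lambda$ with $\|\lambda\|_1=1$ orthogonal to $\psi_1,\dots,\psi_{N-1}$. Then

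$$
|\lambda\cdot d|\le\frac{K\bar a\,(1-\kappa_0)^N}{(2N+1)\kappa_0}.
$$

Taking $d_j=R\operatorname{sign}\lambda_j$, we obtain

$$
\mathcal K(R)\ge\frac{(2N+1)\kappa_0R}{\bar a}\,(1-\kappa_0)^{-N}.
$$

**Unbounded acceleration.** The bound on $\dot u$ in Theorem 3 cannot be dropped. Take identical scallops with symmetric thermostats $\varepsilon\le\varepsilon_1<\dots<\varepsilon_N$, and any set $S$ of indices. Perform $N$ moves of length $\delta$ with peaks $\varepsilon_N,\dots,\varepsilon_1$, in this order. Let the move of peak $\varepsilon_j$ be an opening if $j\in S$ and a closing otherwise. At the end $\chi=\mathbf 1_S$.

With these moves in place of steps 1 and 2, the proof of Theorem 2 works for small $\delta$ with arbitrary sets in place of corners. Using level sets, every $d$ with $\|d\|_\infty\le R$ can be written as $\sum c_S\mathbf 1_S$ with $\sum|c_S|\le2R$. For small $\delta$, the total length of the moves is then at most $4R+2\Gamma$. Give all the slow moves the peak $\varepsilon/2$. By (4), the duration is at most $C(R+\Gamma)$, with $C$ independent of $N$.

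## 5 Conclusions

The thermostat introduced in [2] to let one scallop swim backward also lets a single control steer any number of non-interacting scallops. The cost is determined by how the pairs of thresholds lie with respect to rectangles. For large groups of identical scallops and long distances, the best guaranteed advance per half-stroke is of order $\Gamma\log^{3/2}N/N$. Random thresholds attain it, symmetric thermostats give $\Gamma/N$, and varying the bodies within a fixed range does not improve the order in $N$.

The constants in Theorem 5 are large, so its advantage over symmetric thermostats is asymptotic. We have not determined the optimal cost for $R$ much smaller than $\Gamma\log^{3/2}N$, and we have not given explicit optimal thresholds.
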